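# On the Number of Essentially Different Active Constraints at a Lipschitz Stable Solution in Linear Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how degenerate the solution of a linear optimization problem in $\mathbb R^n$ can be when its Lipschitz modulus is bounded. The constraints depend continuously on an index in a compact metric space, and the argmin mapping is assumed to be locally single-valued and Lipschitz continuous with respect to the objective and the right hand side. Two active constraints are of the same type if they are interchangeable in the Karush–Kuhn–Tucker conditions. We show that there are finitely many types, at most $(2\kappa+1)^{n-1}-(2\kappa-1)^{n-1}$ for $n\geqslant2$, where $\kappa$ is the normalized modulus. The order $\kappa^{n-2}$ is attained in every fixed dimension $n\geqslant3$. For the supremum norm and every $n\geqslant 4$, there can be $2^{n-3}$ or more types while $\kappa$ stays below an absolute constant. Hence the known bounds on the number of columns of a matrix whose bases are all well conditioned, which are linear in the condition number and polynomial in the dimension, fail in both respects when only the optimal bases are well conditioned.

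**Keywords** Strong Lipschitz stability · Lipschitz modulus · Degeneracy · Circuit imbalance · Linear semi-infinite programming

**Mathematics Subject Classifications (2020)** 90C34 · 90C31 · 90C05 · 52B35

## 1 Introduction

Let $T$ be a compact metric space and let $a\in C(T,\mathbb R^n)$ be fixed. We deal with the family of problems

$$\pi(c,b):\quad \operatorname{Inf}\ c'x\quad\text{s.t. } a_t'x\geqslant b_t,\quad t\in T, \tag{1}$$

with parameters $c\in\mathbb R^n$ and $b\in C(T,\mathbb R)$. The space $\mathbb R^n$ carries a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and parameters are measured by $\max\{\|c\|,\|b\|_\infty\}$. We write $\mathcal F^*(c,b)$ for the optimal set of $\pi(c,b)$.

The mapping $\mathcal F^*$ is *strongly Lipschitz stable* (s.L.s.) at $(\bar c,\bar b)$ if it is single-valued and Lipschitz continuous near that parameter. The infimum of its Lipschitz constants on neighborhoods of $(\bar c,\bar b)$ is then the *Lipschitz modulus*, $\operatorname{lip}\mathcal F^*(\bar c,\bar b)$. In this situation let $\bar x$ be the nominal solution, and put

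$$S:=\{t\in T\mid a_t'\bar x=\bar b_t\},\qquad \mathcal T:=\{D\subset S\mid |D|=n,\ \bar c\in\operatorname{cone}\{a_t,\ t\in D\}\}.$$

We call the members of $\mathcal T$ the *Karush–Kuhn–Tucker (KKT) bases*. Cánovas, Gómez-Senent and Parra [3] proved that

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)\geqslant\alpha:=\sup_{D\in\mathcal T}\|A_D^{-1}\|, \tag{2}$$

where $A_D$ has rows $a_t'$, $t\in D$. They obtained equality when $T$ is finite, and also under an exchange hypothesis on the KKT bases which is automatic for $n\leqslant3$.

Equation 2 passes from the family $\mathcal T$ to the modulus. Our question goes the other way: *how complicated can $\mathcal T$ be, given the modulus?* Counting active constraints does not answer it, since a constraint can be repeated at no cost. We therefore say that two active indices have the same *type* if each can always replace the other in the KKT conditions, and we study the number $N$ of types. To remove the effect of rescaling $a$, we use the *normalized modulus*

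$$\kappa:=R\operatorname{lip}\mathcal F^*(\bar c,\bar b),\qquad R:=\max_{t\in S}\|a_t\|_*. \tag{3}$$

Later work related to [3] has treated convex problems [4], calmness moduli [6] and the global Lipschitz constant of finite programs [2]. There the KKT index sets serve to compute stability constants. To our knowledge, the converse question has not been considered.

The closest quantitative antecedents concern *all* the bases of a matrix. The *circuit imbalance* $\chi$ of a matrix is the largest absolute ratio of two nonzero coefficients in a minimal linear dependence of its columns. Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [9, Thm. 1.1] showed that a real matrix with $n\geqslant4$ rows and pairwise non-collinear columns has at most $\pi n^4\chi$ columns. Kroeker and Lund [10] improved this to $O(n^2\chi)$. For finite $T$ it follows (see Remark 1) that

$$N=O(n^2R\gamma), \tag{4}$$

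where $\gamma$ is Li's Lipschitz constant [11], the maximum of $\|A_D^{-1}\|$ over all non-singular $A_D$. One of the points made in [3] is that the sharp local constant is $\alpha$ rather than $\gamma$. We shall see that Eq. 4 changes drastically when $\gamma$ is replaced by $\alpha$.

There are also qualitative antecedents. Fenchel's refinement of Carathéodory's Theorem (see [1]) implies that $S$ is disconnected when $n\geqslant2$. For finite $S$, identifying indices of the same type is closely related to undoing wedge operations on a polytope. Choi and Park [8] bounded by $2^n-1$ the number of vertices of a wedge-irreducible sphere of Picard number $n\geqslant3$ admitting a characteristic map, and Choi and Jang [7] showed this bound to be optimal. That hypothesis is arithmetic, whereas ours is metric and allows infinitely many constraints.

The paper is organized as follows. Section 2 collects the results we rely on. Section 3 shows that $N$ is finite and that $\mathcal T$ is encoded by a simple polytope, whose number of vertices we denote by $M$ (Theorem 1). Section 4 bounds $N$ by a packing argument (Theorem 2), and finds its largest value in Euclidean $\mathbb R^3$ up to an additive constant. The main constructions come next. Section 5 proves that, for fixed $n\geqslant3$, the largest values of $N$ and $M$ have exact orders $\kappa^{n-2}$ and $\kappa^{n(n-2)}$ (Theorem 3 and Corollary 2). Section 6 proves that, for the supremum norm, the largest value of $\log N$ has order $n\log\kappa$, uniformly for $n\geqslant4$ and $\kappa\geqslant10^6$ (Theorem 4 and Corollary 3). Section 7 contains conclusions and an open problem.

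## 2 Preliminaries

The symbols conv and cone stand for the convex hull and the convex conical hull, and $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$. The *Slater condition* holds at $\bar b$ if some $x^0$ satisfies $a_t'x^0>\bar b_t$ for all $t\in T$. For non-singular $A_D$ we have (see [3, Sect. 4])

$$\|A_D^{-1}\|:=\max_{\|\beta\|_\infty\leqslant1}\|A_D^{-1}\beta\|=\Big(\min_{\|\lambda\|_1=1}\|A_D'\lambda\|_*\Big)^{-1}. \tag{5}$$

Given a feasible point $\bar x$ with active set $S$, we call $E\subset S$ a *KKT set* if $\bar c\in\operatorname{cone}\{a_t,\ t\in E\}$. If a KKT set exists then $\bar x$ is optimal, and the converse is true under the Slater condition.

**Proposition 1** *Let $\bar x\in\mathcal F^*(\bar c,\bar b)$.*

(a) ([5, Thm. 16]; see [3, Prop. 2]) *$\mathcal F^*$ is s.L.s. at $(\bar c,\bar b)$ if and only if the Slater condition holds and every KKT set has at least $n$ elements.*

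(b) ([3, Thm. 1 and Cor. 2]) *In that case Eq. 2 holds, with equality if $T$ is finite.*

**Lemma 1** *Let $\mathcal F^*$ be s.L.s. at $(\bar c,\bar b)$. Then:*

(a) *Every KKT set contains a KKT basis. For each $D\in\mathcal T$, the matrix $A_D$ is non-singular and $\bar c=\sum_{t\in D}\lambda_ta_t$ with all $\lambda_t>0$.*

(b) *Some $w\in\mathbb R^n$ satisfies $\bar c'w>0$ and $a_t'w>0$ for all $t\in S$.*

(c) *$1\leqslant R\alpha\leqslant\kappa$.*

*Proof* By Carathéodory's Theorem, a KKT set contains indices of linearly independent vectors which generate $\bar c$ with positive coefficients. By Proposition 1(a) there are $n$ of them, which proves (a). For (b) take $w=x^0-\bar x$, with $x^0$ a Slater point. For (c) use Eq. 2 and the equality $a_t'A_D^{-1}(1,\dots,1)'=1$, valid for $t\in D\in\mathcal T$. □

Throughout Sections 3 and 4, $\mathcal F^*$ is assumed to be s.L.s. at $(\bar c,\bar b)$.

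## 3 First Results on the Types of Active Constraints

We say that $s,t\in S$ have the *same type* if, for every $E\subset S$,

$$E\cup\{s\}\text{ is a KKT set}\iff E\cup\{t\}\text{ is a KKT set}.$$

This is an equivalence relation, and its classes are the *types*. To recognize them we use the ratio test of the simplex method.

**Lemma 2** *If $D\in\mathcal T$ and $t\in S\setminus D$, then $(D\setminus\{s\})\cup\{t\}\in\mathcal T$ for some $s\in D$.*

*Proof* Write $\bar c=\sum_{i\in D}\lambda_ia_i$ and $a_t=\sum_{i\in D}\mu_ia_i$. By Lemma 1(b), some $\mu_i$ is positive. Let $\theta:=\min\{\lambda_i/\mu_i\mid\mu_i>0\}$ be attained at $s$. In the representation $\bar c=\theta a_t+\sum_{i\in D}(\lambda_i-\theta\mu_i)a_i$, all coefficients are nonnegative and that of $a_s$ vanishes. □

The next criterion has a counterpart for finite simplicial spheres in [8].

**Proposition 2** *Two distinct active indices have different types if and only if some KKT basis contains both.*

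*Proof* Let $s,t\in D\in\mathcal T$ be distinct, and take $E=D\setminus\{s\}$. Then $E\cup\{s\}$ is a KKT set, whereas $E\cup\{t\}=E$ has only $n-1$ elements and is not.

Conversely, suppose that no KKT basis contains both $s$ and $t$, and let $E\cup\{s\}$ contain $D\in\mathcal T$. If $s\notin D$, then $D\subset E\cup\{t\}$. If $s\in D$, then $t\notin D$, and the index leaving $D$ in Lemma 2 must be $s$. In either case $E\cup\{t\}$ is a KKT set. The roles of $s$ and $t$ are symmetric. □

*Example 1* Let $m\geqslant3$ be odd. Let $T$ consist of $m$ closed arcs of the unit circle, of common length $\ell\in[0,\pi/m)$, centered at the vertices of a regular $m$-gon. Take $a_t=\binom t1\in\mathbb R^3$, $\bar c=e_3$, $\bar b=0$ and $\bar x=0_3$.

A set $E$ is a KKT set exactly when $0_2\in\operatorname{conv}E$. Since $e_3$ is a Slater point and $T$ has no antipodal pair, $\mathcal F^*$ is s.L.s. Two points lie in a common KKT basis exactly when the shorter open arc between them meets $-T$, and this happens exactly when they belong to different arcs of $T$. Thus there are $m$ types, although for $\ell>0$ a continuum of constraints is active.

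Every s.L.s. problem has a finite description of this kind.

**Theorem 1** *Assume that $\mathcal F^*$ is s.L.s. at $(\bar c,\bar b)$. Then:*

(a) *There are finitely many types $S_1,\dots,S_N$, and each of them is compact.*

(b) *There is a family $\mathcal B$ of $n$-element subsets of $\{1,\dots,N\}$ such that the KKT bases are exactly the sets obtained by taking some $B\in\mathcal B$ and one index from each $S_i$, $i\in B$.*

(c) *For any representatives $t_i\in S_i$, the set $P:=\{\lambda\in\mathbb R^N_+\mid\sum_i\lambda_ia_{t_i}=\bar c\}$ is a simple polytope of dimension $N-n$. Its vertices correspond bijectively, through their supports, to the members of $\mathcal B$.*

*Proof* (a) If $s$ and $t$ have different types, choose $D\in\mathcal T$ containing both. Let $x=A_D^{-1}\beta$, where $\beta_s=1$, $\beta_t=-1$ and the other entries vanish. Then $2=(a_s-a_t)'x\leqslant\alpha\|a_s-a_t\|_*$. Since $\alpha<\infty$ and $a$ is continuous, each type is open in the compact set $S$. So there are finitely many types, and each is also closed.

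(b) By Proposition 2, the indices of a KKT basis have $n$ different types. Replacing them one at a time by indices of the same type preserves membership in $\mathcal T$.

(c) Lemma 1(b) shows that $P$ is bounded. Its vertices are the points whose supports index linearly independent vectors, and by Lemma 1(a) these supports are the members of $\mathcal B$. By Lemma 2 each $i$ belongs to one of them, so $P$ contains a strictly positive point and has dimension $N-n$. Exactly $N-n$ of the inequalities $\lambda_i\geqslant0$ are tight at each vertex, so $P$ is simple. □

From now on $M:=|\mathcal B|$ denotes the number of essentially different KKT bases. The following consequence shows its computational meaning: the supremum in Eq. 2, which may run over infinitely many matrices, reduces to at most $2^nM$ convex distance problems. The argument is in the spirit of the vertex results for inverses of interval matrices [12].

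**Corollary 1** *With $\operatorname{dist}_*$ denoting distance in the norm $\|\cdot\|_*$,*

$$\alpha^{-1}=\min_{B\in\mathcal B}\ \min_{\sigma\in\{-1,1\}^B}\operatorname{dist}_*\big(0_n,\operatorname{conv}\{\sigma_ia_t\mid i\in B,\ t\in S_i\}\big).$$

*Proof* By Eq. 5, each $\|A_D^{-1}\|^{-1}$ with $D\in\mathcal T$ is the norm of a point in one of these convex hulls. This gives '$\geqslant$'.

For the converse, fix $B\in\mathcal B$ and order the rows of the corresponding matrices $A_D$ by type. Suppose that $\widetilde D$ comes from $D$ by replacing $s$ with an index $t$ of the same type, and write $a_t=\sum_{i\in D}\mu_ia_i$. Comparing the coefficients of $a_s$ in the two positive representations of $\bar c$ gives $\mu_s>0$. Since $\det A_{\widetilde D}=\mu_s\det A_D$, all the determinants associated with $B$ have the same sign.

A point of a convex hull associated with $B$ has the form $A'\lambda$, where $\|\lambda\|_1=1$ and the $i$-th row of $A$ is a finite convex combination $\sum_{t\in S_i}\omega_ta_t'$. Put $\omega_D:=\prod_{t\in D}\omega_t$. The determinant and the cofactors are affine in each row, so

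$$\det A=\sum_D\omega_D\det A_D,\qquad \operatorname{adj}A=\sum_D\omega_D(\det A_D)A_D^{-1}.$$

Thus $A^{-1}$ exists and is a convex combination of the matrices $A_D^{-1}$. Therefore $\|A^{-1}\|\leqslant\alpha$, and Eq. 5, applied to $A$, yields $\|A'\lambda\|_*\geqslant\alpha^{-1}$. □

## 4 An Upper Bound on the Number of Types

The separation found in the proof of Theorem 1(a) already gives $N=O(\kappa^n)$ for fixed $n$. Two powers of $\kappa$ can be saved by looking only at the directions of the vectors $a_t$ modulo $\bar c$.

**Theorem 2** *If $n\geqslant2$ and $\mathcal F^*$ is s.L.s. at $(\bar c,\bar b)$, then*

$$N\leqslant(2\kappa+1)^{n-1}-(2\kappa-1)^{n-1}\leqslant2(n-1)(2\kappa+1)^{n-2}. \tag{6}$$

*Proof* Endow $Q:=\mathbb R^n/\operatorname{span}\{\bar c\}$ with the quotient norm $\|\cdot\|_Q$ of $\|\cdot\|_*$, and let $p_t$ be the class of $a_t$, for $t\in S$. Then $\|p_t\|_Q\leqslant R$. Moreover $p_t\neq0$, since otherwise Lemma 1(b) would make $\{t\}$ a KKT set. Put $\hat p_t:=p_t/\|p_t\|_Q$.

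Let $s$ and $t$ have different types, and let $D\in\mathcal T$ contain both. We may assume that the multipliers of $D$ satisfy $\lambda_s\leqslant\lambda_t$. Take $x=A_D^{-1}\beta$, where $\beta_s=1$, $\beta_t=-\lambda_s/\lambda_t$ and the other entries vanish. Then $\bar c'x=0$ and $\|x\|\leqslant\alpha$, so $x$ defines a linear form on $Q$ of norm at most $\alpha$. Its value at $\hat p_s$ is at least $1/R$, and its value at $\hat p_t$ is negative. Hence

$$\|\hat p_s-\hat p_t\|_Q\geqslant\frac1{R\alpha}\geqslant\frac1\kappa.$$

Choose one index of each type. The open balls of radius $1/(2\kappa)$ around the corresponding unit vectors are disjoint, and lie between the spheres of radii $1\pm1/(2\kappa)$. Comparing volumes in the $(n-1)$-dimensional space $Q$ gives the first inequality. The second follows from the mean value theorem. □

*Remark 1* Let $T$ be finite. By Proposition 2, representatives of the $N$ types give pairwise non-collinear vectors, and they span $\mathbb R^n$. Consider a minimal dependence $\sum_{t\in C}g_ta_t=0_n$ among them, and let $s\in C$. Extend $C\setminus\{s\}$ to a set $D$ with $A_D$ non-singular. For $t\in C\setminus\{s\}$, the ratio $-g_t/g_s$ is an entry of $a_s'A_D^{-1}$, so its absolute value is at most $R\gamma$. Thus $\chi\leqslant R\gamma$, and [10] gives Eq. 4.

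For a given norm in $\mathbb R^n$, let $N_n(L)$ and $M_n(L)$ be the largest values of $N$ and $M$ among all s.L.s. problems with $\kappa\leqslant L$. The polygons of Example 1 are nearly extremal in three dimensions.

**Proposition 3** *For the Euclidean norm in $\mathbb R^3$ and all sufficiently large $L$,*

$$\pi L-6\leqslant N_3(L)\leqslant\pi L.$$

*Proof* Identify $p_t$ with the orthogonal projection of $a_t$ on the plane $\bar c^\perp$. There are indices $s,t$ of different types whose projections form an angle of at most $2\pi/N$. Let $D=\{s,t,u\}\in\mathcal T$. Then $-p_u\in\operatorname{cone}\{p_s,p_t\}$. If $x\in\bar c^\perp$ is a unit vector orthogonal to the bisector of that cone, then $\|A_Dx\|_\infty\leqslant R\sin(\pi/N)$. Consequently $1\leqslant\alpha R\pi/N$, which is the upper bound.

For the lower bound, let $T$ be the vertex set of a regular $m$-gon on the unit circle, with $m\geqslant7$ odd. Put

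$$g:=\frac2{\sin(2\pi/m)},\qquad\rho:=\sqrt{\frac g{g+1}},\qquad h:=\sqrt{\frac1{g+1}},$$

and take $a_t=\binom{\rho t}h$, $\bar c=e_3$, $\bar b=0$. Then $R=1$ and, as in Example 1, $N=m$.

Each $D\in\mathcal T$ is an acute triangle. Its two smallest angles $\varphi_1\leqslant\varphi_2$ satisfy $\pi/m\leqslant\varphi_1\leqslant\pi/3$ and $\pi/2-\varphi_1<\varphi_2<\pi/2$. Its width, which is its smallest altitude, is therefore

$$2\sin\varphi_1\sin\varphi_2\geqslant\sin2\varphi_1\geqslant2/g.$$

Let $x=\binom\xi{x_3}$ satisfy $\|A_Dx\|_\infty\leqslant1$. The function $v\mapsto\rho\xi'v+hx_3$ takes values in $[-1,1]$ on the triangle, which contains $0_2$. Hence $\|\xi\|\leqslant g/\rho$ and $|x_3|\leqslant1/h$, so $\|x\|\leqslant g+1$. By Proposition 1(b), $\kappa\leqslant g+1=m/\pi+1+O(1/m)$. It suffices to take the largest odd $m\leqslant\pi L-4$. □

## 5 The Exact Order in Fixed Dimension

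In view of Eq. 4 and Proposition 3, one might expect $N$ to grow linearly with $\kappa$ in all dimensions. This section shows that the exponent in Theorem 2 cannot be lowered.

The idea is to place $K^{n-2}$ constraints on a small grid, and to separate them by $n-2$ families of $K$ hyperplanes spanned by auxiliary constraints. The grid produces many singular or ill-conditioned matrices $A_D$, and we must keep all of them out of $\mathcal T$. The following lemma provides a configuration that is degenerate only where we need it to be. Its vectors are regarded as labeled objects.

**Lemma 3** *Let $d=n-1\geqslant2$. There are vectors $q_k,\ y_{kij}\in\mathbb R^d$, for $1\leqslant k\leqslant n$ and $1\leqslant i,j\leqslant d-1$, with the following properties, where each family $\{q_k,y_{ki1},\dots,y_{ki,d-1}\}$ is called a block:*

(a) *$\sum_kq_k=0_d$, and the vectors of each block add up to $0_d$.*

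(b) *Any family of at most $d$ of these vectors which is not a block is linearly independent.*

(c) *For each $k$, the linear forms $f_{ki}(u):=\det(u,y_{ki1},\dots,y_{ki,d-1})$, $1\leqslant i\leqslant d-1$, are linearly independent.*

*Proof* Let $q_1,\dots,q_d$ be a basis and $q_n:=-\sum_{k\leqslant d}q_k$. Any $d$ of these vectors are independent. If $d=2$, the choice $y_{k11}=-q_k$ works.

Let $d\geqslant3$. Regard the $y_{kij}$ with $j\leqslant d-2$ as variables, and define $y_{ki,d-1}$ by (a). Each of the finitely many requirements in (b) and (c) asks that a polynomial in these variables be nonzero. It is therefore enough to satisfy each requirement separately.

Call $\{y_{ki1},\dots,y_{ki,d-1}\}$ a *tail*. A proper subfamily of a tail can be given arbitrary values, independently for different tails. This settles (b) for families containing no complete tail.

Any other family in (b) consists of a tail, with indices $k,i$, and at most one further vector $z$ other than $q_k$. Such a $z$ is either another $q_l$ or can be chosen freely, so we may take $z$ and $q_k$ independent. The tail has the same span as $q_k,y_{ki1},\dots,y_{ki,d-2}$, and the last $d-2$ of these vectors are free. Hence the family can be made independent.

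Finally, the kernel of each $f_{ki}$ can be made any linear hyperplane containing $q_k$, independently for different $i$. This settles (c). □

**Theorem 3** *Let $n\geqslant3$ and let $\mathbb R^n$ carry any norm. There is a constant $C$ such that, for every integer $K\geqslant1$, some s.L.s. problem with finitely many constraints satisfies*

$$\kappa\leqslant CK,\qquad N\geqslant nK^{n-2},\qquad M\geqslant K^{n(n-2)}.$$

*Proof* We refer to the vectors of Lemma 3 as *base vectors*. The proof has four steps.

**Step 1** *Perturbations of the base vectors.* Choose $v_{ki}$ with $f_{ki}(v_{ki})=1$, and put

$$y_{ki1}(\theta):=y_{ki1}-\theta v_{ki},\qquad g_{ki}(u):=\det(u,v_{ki},y_{ki2},\dots,y_{ki,d-1}).$$

Lemma 3(a) gives $f_{ki}(q_k)=0$ and $g_{ki}(q_k)=1$. For $\tau\in\mathbb R^{d-1}$, consider the linear system in $u\in\mathbb R^d$

$$f_{ki}(u)=\tau_ig_{ki}(u)\quad(1\leqslant i\leqslant d-1),\qquad q_k'u=q_k'q_k.$$

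By Lemma 3(c), it is non-singular at $\tau=0$, where its solution is $q_k$. For small $\tau$ it thus has a unique solution $q_k(\tau)$, continuous in $\tau$. By construction,

$$\det\big(q_k(\tau),y_{ki1}(\theta),y_{ki2},\dots,y_{ki,d-1}\big)=(\tau_i-\theta)\,g_{ki}(q_k(\tau)). \tag{7}$$

Given $\eta>0$, the *copies* of $q_k$ are the vectors $q_k(\tau)$ with $\tau\in[0,\eta]^{d-1}$. The copies of $y_{ki1}$ are the vectors $y_{ki1}(\theta)$ with $\theta\in[0,\eta]$. Every other base vector is its own only copy. By continuity, we can fix $\eta,\delta>0$ so small that:

(i) $g_{ki}\geqslant1/2$ on the copies of $q_k$.

(ii) If the convex hull of a family of base vectors misses $0_d$, then so does the convex hull of all their copies.

(iii) If $d$ base vectors do not form a block, then any choice of one copy of each has determinant at least $\delta$ in absolute value.

(iv) Any choice of one copy of each of $q_1,\dots,q_n$ has $0_d$ in its convex hull.

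(v) For $\theta\in[0,\eta]$, the first $d-1$ coordinates of any convex combination of copies of $q_k$ in the basis $y_{ki1}(\theta),y_{ki2},\dots,y_{ki,d-1},v_{ki}$ are negative.

For (iv), note that $0_d$ is interior to $\operatorname{conv}\{q_1,\dots,q_n\}$. For (v), note that the listed vectors have determinant $\pm1$, and that for $\theta=0$ the coordinates of $q_k$ are $(-1,\dots,-1,0)$. Neither $\eta$ nor $\delta$ depends on $K$.

**Step 2** *The problem.* Let $\{p_t,\ t\in T\}$ be the following labeled family of copies:

- all $q_k(\tau)$ with $\tau\in\frac\eta K\{1,\dots,K\}^{d-1}$;
- all $y_{ki1}(\theta)$ with $\theta\in\frac\eta K\{\frac12,\frac32,\dots,K-\frac12\}$;
- all $y_{kij}$ with $j\geqslant2$.

Take $a_t=\binom{p_t}1$, $\bar c=e_n$, $\bar b=0$ and $\bar x=0_n$. Then $S=T$, the point $e_n$ is a Slater point, and $E$ is a KKT set exactly when $0_d\in\operatorname{conv}\{p_t,\ t\in E\}$. By (iv), $\bar x$ is optimal.

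**Step 3** *Stability and the modulus.* Put $\delta_0:=\min\{\delta,\eta/4\}$. We claim that every KKT set $E$ contains a subset $F$ with

$$|F|=d\quad\text{and}\quad|\det(p_t,\ t\in F)|\geqslant\delta_0/K. \tag{8}$$

Let $E_0$ be the family of base vectors having a copy indexed in $E$. By (ii), $0_d\in\operatorname{conv}E_0$. If $E_0$ contains a block, pick in $E$ one copy of each of its members. Since $|\tau_i-\theta|\geqslant\eta/(2K)$, Eq. 8 follows from Eq. 7 and (i). If $E_0$ contains no block, then, being linearly dependent, it has more than $d$ members by Lemma 3(b). Applying (iii) to any $d$ of them proves the claim.

A KKT set cannot coincide with $F$, because the convex hull of linearly independent vectors misses the origin. So every KKT set has at least $n$ elements, and $\mathcal F^*$ is s.L.s. by Proposition 1(a).

Now let $D=F\cup\{s\}\in\mathcal T$. Its multipliers add up to 1. Replacing the row $a_s'$ of $A_D$ by $\bar c'$ multiplies the determinant by $\lambda_s$, whence

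$$|\det A_D|\geqslant\lambda_s|\det A_D|=|\det(p_t,\ t\in F)|\geqslant\delta_0/K.$$

All copies lie in a bounded set independent of $K$. So $R$ and the cofactors of $A_D$ are bounded independently of $K$. Cramer's rule and Proposition 1(b) give $\kappa\leqslant CK$.

**Step 4** *Counting types.* Consider $q_k(\tau)$ and $q_k(\tilde\tau)$ for two different grid points, say with $\tau_i<\tilde\tau_i$. The value $\theta:=\tau_i+\eta/(2K)$ is one of those used in Step 2, and the determinant in Eq. 7 has opposite signs at $\tau$ and $\tilde\tau$. Hence some convex combination of $q_k(\tau)$ and $q_k(\tilde\tau)$ lies in the span of $y_{ki1}(\theta),y_{ki2},\dots,y_{ki,d-1}$. By (v), its coefficients there are negative. It follows that

$$0_d\in\operatorname{conv}\{q_k(\tau),q_k(\tilde\tau),y_{ki1}(\theta),y_{ki2},\dots,y_{ki,d-1}\}.$$

The indices of these $n$ vectors form a KKT basis, so the two copies of $q_k$ have different types by Proposition 2.

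By (iv), every choice of one grid copy of each $q_k$ also gives a KKT basis. Therefore all $nK^{n-2}$ grid copies have different types, and these choices give $K^{n(n-2)}$ different members of $\mathcal B$. □

**Corollary 2** *For every fixed $n\geqslant3$ and every fixed norm in $\mathbb R^n$,*

$$N_n(L)=\Theta(L^{n-2})\quad\text{and}\quad M_n(L)=\Theta(L^{n(n-2)})\qquad\text{as }L\to\infty.$$

*Proof* For the upper bounds use Theorem 2 and $M\leqslant N^n$. For the lower bounds use Theorem 3 with $K=\lfloor L/C\rfloor$. □

## 6 Exponentially Many Types with a Bounded Modulus

The constant in Theorem 3 depends on $n$. That theorem therefore leaves open whether $N$ is polynomial in $n$ when $\kappa$ is bounded, as Eq. 4 would suggest. We now give an explicit construction showing that it is not.

There is one constraint for each word $u$ of a code. A word $y$ also selects one auxiliary constraint from each of $n-2$ groups. The coefficients are arranged so that the hyperplane spanned by the selected constraints and $\bar c$ evaluates essentially the squared distance from $y$ to $u$, as in the classical lifting to a paraboloid. Each such hyperplane then cuts off at most one code word, and by a wide margin.

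**Theorem 4** *Let $n\geqslant4$ and let $\mathbb R^n$ carry the supremum norm. For every integer $K>50$, some s.L.s. problem with finitely many constraints satisfies*

$$\kappa\leqslant100K^2\quad\text{and}\quad N\geqslant(K/50)^{n-3}.$$

*In particular, one can have $\kappa\leqslant10^6$ and $N\geqslant2^{n-3}$.*

*Proof* Put $r:=n-2\geqslant2$ and $Y:=\{1,\dots,K\}^r$.

**Step 1** *The code.* We use the greedy argument of Gilbert and Varshamov. The sum of the coordinates takes at most $rK$ values on $Y$. So, for some integer $m$, the set $Y_m:=\{y\in Y\mid\sum_iy_i=m\}$ has at least $K^{r-1}/r$ elements. Let $U\subset Y_m$ be maximal subject to

$$\|u-v\|_2^2\geqslant r\quad\text{for all distinct }u,v\in U. \tag{9}$$

The number of $z\in\mathbb Z^r$ with $\|z\|_2^2<r$ is at most $2^r\big(\sum_{j\in\mathbb Z}2^{-j^2}\big)^r\leqslant5^r$. By maximality, and since $r\leqslant2^{r-1}$ and $5^r\leqslant25^{r-1}$,

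$$|U|\geqslant\frac{K^{r-1}}{r5^r}\geqslant(K/50)^{r-1}>1. \tag{10}$$

**Step 2** *The problem.* Set

$$\varepsilon:=\frac1{8K^2},\qquad\xi_j:=\frac jK+\frac{\varepsilon j^2}{rK^2}\quad(1\leqslant j\leqslant K),\qquad z_u:=\frac{\|u\|_2^2-\frac12}{rK^2}\quad(u\in U).$$

Then $0<\xi_j\leqslant2$ and $0<z_u\leqslant1$. The index set $T$ is the disjoint union of $r+1$ *groups*, namely $G_i:=\{i\}\times\{1,\dots,K\}$ for $1\leqslant i\leqslant r$, and $U$. Define

$$a_{(i,j)}:=e_i+\xi_je_{r+1},\qquad a_u:=\sum_{i=1}^r\frac{2u_i}{rK}e_i+z_ue_{r+1}+e_{r+2},$$

$$\bar c:=\sum_{i=1}^re_i+\frac mKe_{r+1}+\varepsilon e_{r+2},\qquad\bar b:=0,\qquad\bar x:=0_n.$$

All constraints are active, and $(1,\dots,1)'$ is a Slater point. The dual norm is $\|\cdot\|_1$, so $R\leqslant4$.

For $y\in Y$ and $u\in U$, let

$$\Phi_y(u):=\frac1\varepsilon\bigg[\sum_{i=1}^r\Big(1-\frac{2\varepsilon u_i}{rK}\Big)\xi_{y_i}+\varepsilon z_u-\frac mK\bigg].$$

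Expanding the product, we obtain

$$rK^2\,\Phi_y(u)=8rK^3\Big(\sum_iy_i-m\Big)+\|y-u\|_2^2-\vartheta_y(u), \tag{11}$$

where

$$\vartheta_y(u):=\frac12+\frac{2\varepsilon}{rK}\sum_iu_iy_i^2\in\Big[\frac12,\frac34\Big].$$

Since $\|y-u\|_2^2$ is an integer between $0$ and $rK^2$, Eq. 11 has two consequences:

(I) If $y\notin Y_m$, then $\Phi_y$ has constant nonzero sign on $U$.

(II) If $y\in Y_m$, then $\Phi_y(u)<0$ for $u=y$, and $\Phi_y(u)>0$ for $u\neq y$.

**Step 3** *The KKT sets.* Consider the equation $\bar c=\sum_t\lambda_ta_t$ with $\lambda\geqslant0$. Its last coordinate says that $\lambda_u=\varepsilon\mu_u$ with $\sum_{u\in U}\mu_u=1$. Its first $r$ coordinates say that

$$\sum_j\lambda_{(i,j)}=\sum_{u\in U}\mu_u\Big(1-\frac{2\varepsilon u_i}{rK}\Big),\qquad1\leqslant i\leqslant r. \tag{12}$$

The right hand sides are positive, so the support of $\lambda$ meets all $r+1$ groups. If it meets each $G_i$ in a single index $(i,y_i)$, the remaining coordinate of the equation becomes

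$$\sum_{u\in U}\mu_u\Phi_y(u)=0. \tag{13}$$

Conversely, any $y\in Y$ and any convex weights $\mu$ satisfying Eq. 13 define a nonnegative solution through Eq. 12.

A support with exactly $r+1$ elements would force some $\Phi_y(u)$ to vanish, against (I) and (II). So every KKT set has at least $n$ elements. On the other hand, for distinct $u,v\in U$, property (II) lets us solve Eq. 13 with $y=u$ and weights supported on $\{u,v\}$. Thus

$$\{(1,u_1),\dots,(r,u_r),u,v\}\in\mathcal T.$$

Therefore $\bar x$ is optimal and $\mathcal F^*$ is s.L.s. By Proposition 2 the elements of $U$ have different types, and Eq. 10 gives the bound on $N$.

**Step 4** *The modulus.* Let $D\in\mathcal T$ and $\|A_Dx\|_\infty\leqslant1$. The set $D$ has two indices in one group and one index in each of the others. We first bound $x_{r+1}$.

*Case 1: $D$ contains two indices $(i,j)$ and $(i,l)$ of some $G_i$.* Subtracting the two rows and using $|\xi_j-\xi_l|\geqslant1/K$, we get $|x_{r+1}|\leqslant2K$.

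*Case 2: $D=\{(1,y_1),\dots,(r,y_r),u,v\}$ with $u,v\in U$.* By Eq. 13, $\Phi_y(u)$ and $\Phi_y(v)$ have opposite signs. By (I) and (II), $y$ equals one of $u,v$, say $y=u$. Equations 9 and 11 then yield

$$\Phi_y(v)-\Phi_y(u)\geqslant\frac{r-\frac14}{rK^2}\geqslant\frac7{8K^2}.$$

Moreover,

$$a_v-a_u-\sum_{i=1}^r\frac{2(v_i-u_i)}{rK}\,a_{(i,y_i)}=\big(\Phi_y(v)-\Phi_y(u)\big)e_{r+1},$$

and the absolute values of the coefficients on the left add up to at most 4. Multiplying by $x$ gives $|x_{r+1}|\leqslant32K^2/7$.

This last bound covers both cases. A row of $D$ in $G_i$ now gives $|x_i|\leqslant1+2|x_{r+1}|$ for $i\leqslant r$, and a row in $U$ gives

$$|x_{r+2}|\leqslant1+2\big(1+2|x_{r+1}|\big)+|x_{r+1}|\leqslant3+\tfrac{160}7K^2\leqslant25K^2.$$

Hence $\|x\|_\infty\leqslant25K^2$, and Proposition 1(b) gives $\kappa=R\alpha\leqslant100K^2$. The last assertion of the theorem is the case $K=100$. □

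**Corollary 3** *For the supremum norm, all $n\geqslant4$ and all $L\geqslant10^6$,*

$$\big(\sqrt L/600\big)^{n-3}\leqslant N_n(L)\leqslant(3L)^{n-1}. \tag{14}$$

*In this range, $\log N_n(L)$ thus lies between two positive absolute multiples of $n\log L$.*

*Proof* Apply Theorem 2, and Theorem 4 with $K=\lfloor\sqrt L/10\rfloor\geqslant\sqrt L/12$. □

Li's constant $\gamma$ can be made much larger than $\alpha$ just by adding a near duplicate of a constraint. The next corollary exhibits ill-conditioning that no change of the coefficients can remove, as long as the KKT bases are preserved.

**Corollary 4** *For the supremum norm and every $n\geqslant4$, there is a finite s.L.s. problem with $\kappa\leqslant10^6$ and the following property. Let $\tilde c$ and $\tilde a_t$, $t\in T$, be any vectors in $\mathbb R^n$ for which the minimal sets $D$ with $\tilde c\in\operatorname{cone}\{\tilde a_t,\ t\in D\}$ are the members of $\mathcal T$. Then the matrix with columns $\tilde a_t$ has circuit imbalance at least $2^{n-3}/(\pi n^4)$.*

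*Proof* Take the problem of Theorem 4 with $K=100$. By minimality and Carathéodory's Theorem, $\{\tilde a_t,\ t\in D\}$ is linearly independent for each $D\in\mathcal T$. By Proposition 2 and Theorem 1(b), representatives of the types give a submatrix of rank $n$ with at least $2^{n-3}$ pairwise non-collinear columns. Apply [9, Thm. 1.1], as stated in Section 1, and note that adding columns cannot decrease the circuit imbalance. □

## 7 Conclusions and Open Problem

For problems whose argmin mapping is strongly Lipschitz stable, we have obtained the following description of the degeneracy compatible with a given modulus.

- The active constraints fall into finitely many compact types, and the KKT bases are encoded by the vertices of a simple polytope (Theorem 1). The supremum in Eq. 2 reduces to finitely many convex distance problems (Corollary 1).
- For fixed $n\geqslant3$, a fixed norm and $\kappa\leqslant L$, the largest number of types has order $L^{n-2}$, and the largest number of essentially different KKT bases has order $L^{n(n-2)}$ (Corollary 2). Ordinary linear programs attain both orders.
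- In Euclidean $\mathbb R^3$, the largest number of types is $\pi L+O(1)$ (Proposition 3).
- For the supremum norm, a modulus bounded by an absolute constant allows exponentially many types (Theorem 4). The column bounds of [9, 10] therefore have no analogue polynomial in $n$ and $\kappa$ when only the KKT bases are controlled.

When $n$ and $L$ vary together, Eq. 14 determines $\log N_n(L)$ only up to a constant factor. We do not know whether there is an absolute constant $c_0>0$ such that, for the supremum norm, $N_n(L)\geqslant(c_0L)^{n-2}$ for all $n\geqslant3$ and $L\geqslant1$.

## References

1. Bárány, I., Karasev, R.: Notes about the Carathéodory number. Discrete Comput. Geom. **48**, 783–792 (2012)
2. Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034
3. Cánovas, M.J., Gómez-Senent, F.J., Parra, J.: On the Lipschitz modulus of the argmin mapping in linear semi-infinite optimization. Set-Valued Anal. **16**, 511–538 (2008)
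4. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz modulus in convex semi-infinite optimization via d.c. functions. ESAIM Control Optim. Calc. Var. **15**, 763–781 (2009)
5. Cánovas, M.J., Klatte, D., López, M.A., Parra, J.: Metric regularity in convex semi-infinite optimization under canonical perturbations. SIAM J. Optim. **18**, 717–732 (2007)
6. Cánovas, M.J., Kruger, A.Y., López, M.A., Parra, J., Théra, M.A.: Calmness modulus of linear semi-infinite programs. SIAM J. Optim. **24**, 29–48 (2014)
7. Choi, S., Jang, H.: Stellar subdivisions, wedges and Buchstaber numbers. arXiv:2407.12400
8. Choi, S., Park, H.: Wedge operations and torus symmetries II. Canad. J. Math. **69**, 767–789 (2017)
9. Dadush, D., Eisenbrand, F., Pinchasi, R., Rothvoss, T., Singer, N.: Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure. arXiv:2510.20301
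10. Kroeker, M.E., Lund, B.: Ordinary lines, point degrees, and matroid density. arXiv:2610.21415
11. Li, W.: The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program. Linear Algebra Appl. **187**, 15–40 (1993)
12. Rohn, J.: Inverse interval matrix. SIAM J. Numer. Anal. **30**, 864–870 (1993)
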